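# An Efficient Approximation Scheme for Scheduling on Uniform Processors: Confining the Error to Few Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the guarantee of approximation schemes for the minimum makespan problem on $m$ uniform machines. For $0<\varepsilon\le 1/2$, we give a deterministic algorithm whose schedule has makespan at most $(1+\varepsilon)\,\mathrm{OPT}$, and in which all but $O(\varepsilon^{-1}\log^2 m+\varepsilon^{-19})$ machines finish by time $\mathrm{OPT}$ itself. On an input of length $|I|$ the running time is $2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$. This is the best dependence on $\varepsilon$ known for the makespan bound alone, which allows the error to fall on every machine. The method couples an integer program for rounded job sizes with a linear program for the exact sizes. Compatible solutions of the two are found in time singly exponential in the number of rows of the integer program.

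**Key words.** scheduling, approximation schemes, bin packing, integer programming

## 1. Introduction

In the problem $Q\|C_{\max}$, jobs of positive integer sizes $p_1,\dots,p_n$ are divided among machines of positive integer speeds $s_1,\dots,s_m$. If machine $i$ receives the set $B$, it finishes at time $p(B)/s_i$, where $p(B)=\sum_{j\in B}p_j$. The makespan is the latest finishing time, and $\mathrm{OPT}$ is its least possible value. Call a machine *late* if it finishes after $\mathrm{OPT}$. The problem is strongly NP-hard, so an efficient algorithm must be allowed some late machines. One may then ask how late they are, and how many of them there are. We show that both quantities can be kept small at once.

The first question has a long history. Hochbaum and Shmoys [HS] obtained makespan $(1+\varepsilon)\mathrm{OPT}$ in polynomial time for each fixed $\varepsilon$, with a polynomial of degree $O(1/\varepsilon^2)$. Jansen [J1] made the degree independent of $\varepsilon$, and the dependence on $\varepsilon$ was reduced in [JKV], [BBJMS], and [JSS]. The fastest scheme known is again due to Jansen [J2]. It takes $2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$ bit operations, and the second term becomes $O(n)$ if arithmetic operations are counted. Under the exponential time hypothesis, the exponent cannot be lowered to $(1/\varepsilon)^{1-\delta}$ for any $\delta>0$ [CJZ].

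These schemes do not address the second question, because they treat jobs of nearly equal size as interchangeable. Take $m$ identical machines, $m$ jobs of one size, and $m$ jobs that are very slightly larger. An algorithm that sees only rounded sizes may pair the larger jobs with each other, making half of the machines late. The additive schemes of [BRVW] and [JOS1] also bound the amount of lateness rather than the number of late machines. In the other direction, the bin-packing algorithm of Karmarkar and Karp [KK] gives $O(\log^2 m)$ late machines when the speeds are equal. But these machines receive whole extra jobs, and the ratio $1+\varepsilon$ is lost.

Our main result, Theorem 4, gives both guarantees for arbitrary speeds. For $0<\varepsilon\le1/2$ it finds a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ with only
$$O(\varepsilon^{-1}\log^2 m+\varepsilon^{-19})$$
late machines, in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$. For fixed $\varepsilon$, the bound on the total time worked after $\mathrm{OPT}$ thus falls from $\varepsilon m\cdot\mathrm{OPT}$ to $O(\log^2 m)\cdot\mathrm{OPT}$. To our knowledge, no polynomial approximation scheme with polylogarithmically many late machines was known, even for identical machines.

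The improvement over [J2] is in the guarantee. Our exponent has the same order as the one there, and our polynomial term is not linear. The new guarantee has content only when $m$ exceeds a fixed polynomial in $1/\varepsilon$, whose degree we have not tried to optimize.

## 2. A framework for approximation schemes with few late machines

We use the dual approximation approach of [HS], in which a deadline turns the machines into bins of sizes $c_1,\dots,c_m\ge0$. A *packing* is a partition $B_1,\dots,B_m$ of the jobs. Bin $i$ is *overfull* if $p(B_i)>c_i$, and the packing is *feasible* if no bin is overfull. It is *$(\varepsilon,K)$-relaxed* if at most $K$ bins are overfull and $p(B_i)\le(1+\varepsilon)c_i$ for every $i$.

An *$(\varepsilon,K)$-relaxed decision procedure* either produces such a packing or correctly reports that no feasible packing exists. The case $K=m$ is the notion used in [HS]. Since lateness is measured against the exact optimum, the search over deadlines must introduce no error.

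**THEOREM 1.** *Let $s=\max_i s_i$ and $P=\sum_jp_j$. With $O(\log(2sP))$ calls to an $(\varepsilon,K)$-relaxed decision procedure, one can find a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ with at most $K$ late machines.*

*Proof.* For a deadline $T$, use the bins $c_i=\lfloor Ts_i\rfloor$. Loads are integers, so a negative answer implies $T<\mathrm{OPT}$. We maintain $T_-<\mathrm{OPT}$ and a relaxed packing for $T_+$. Start with $T_-=0$, $T_+=P$, and all jobs in one bin, and bisect until $T_+-T_-<1/s^2$.

Both $\mathrm{OPT}$ and $\lfloor T_+s_i\rfloor/s_i$ are fractions with denominator at most $s$. If the second exceeded the first, it would do so by at least $1/s^2$, which is impossible. Hence $\lfloor T_+s_i\rfloor\le s_i\,\mathrm{OPT}$ for all $i$, and the packing for $T_+$ is the required schedule. ∎

## 3. A search procedure for integer programs with short columns

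In §4, an integer program will describe packings of rounded jobs. We will need a solution of it that also agrees, approximately, with a fractional packing of the exact jobs. This section treats that task abstractly.

Let $r\ge2$, and let $A$ be an integer matrix with $r$ rows and $q\le r^2$ columns, each of $\ell_1$-norm at most 3. Set
$$g=8r,\qquad \rho=65r^2,\qquad D=65r^4,\qquad \sigma=200r^6 .$$
A *solution for $b$* is a nonnegative integer vector $x$ with $Ax=b$. Vectors indexed by a subset of the columns are padded with zeros, and $\mathbf 1_F$ is the indicator vector of $F$. Logarithms are binary.

We use two known deterministic algorithms. In both bounds a factor polynomial in the encoding length is omitted.

- For any $b$, a solution can be found, or shown not to exist, in time $2^{O(r)}$. This is the algorithm of Jansen and Rohwedder [JR], combined with the discrepancy bound of Beck and Fiala [BF].
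- Shortest and closest vectors in a Euclidean lattice of rank $d$ can be found in time $2^{O(d)}$ [MV].

The side condition is given as follows. Fix $b$ and a positive integer $U$. A *test* is a deterministic algorithm that takes an integer vector $y\in[0,U+\sigma]^q$. It either accepts $y$ or returns an integer vector $a$, whose encoding length has a known bound. The test is *sound for $x^*$* if every returned vector satisfies
$$a\cdot y>a\cdot x^*+\sigma\|a\|_1. \tag{1}$$
Given that the test is sound for some unknown solution $x^*\in[0,U]^q$, we want an accepted vector $y$ and a solution $x\ge y$.

The closest earlier result is that of Jansen, Ohnesorge, and Schumacher [JOS2]. They also guess a small part of a solution through its image under $A$. They satisfy polyhedral conditions on $Ax$ exactly, in time $r^{O(r)}$ for matrices like ours. Our condition involves all $q$ coordinates of $x$, and we can afford only $2^{O(r)}$ time. The margin $\sigma$ is what makes this possible.

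Call a set of columns *dissociated* if its subsets have distinct sums. The first lemma is the counting argument of Eisenbrand and Shmonin [ES].

**LEMMA 1.** *At most $(6\alpha+6)^r$ vectors of $\mathbb Z^r$ have $\ell_1$-norm at most $\alpha r$. A dissociated set has at most $g$ columns. If $G$ is a maximal dissociated subset of $F$, there is a linear map $\phi:\mathbb R^F\to\mathbb R^G$, with matrix entries in $\{0,\pm1\}$, such that $A\phi(y)=Ay$. Given $F$, such $G$ and $\phi$ can be found in time $2^{O(r)}$.*

*Proof.* The number of vectors is at most $2^r\binom{\lfloor\alpha r\rfloor+r}{r}\le(6\alpha+6)^r$. A dissociated set of $\alpha r$ columns has $2^{\alpha r}$ subset sums, each of norm at most $3\alpha r$. Thus $2^\alpha\le18\alpha+6$, which forces $\alpha<8$.

Adding a column of $F\setminus G$ to $G$ creates two distinct disjoint subsets with equal sums, and one of them contains the new column. So every column of $F$ is a $\{0,\pm1\}$-combination of $G$, and these combinations define $\phi$. Greedy selection with exhaustive comparison of subset sums takes time $2^{O(r)}$. ∎

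Next we show that, up to a small rounding error, integrality of $y$ amounts to very few conditions.

**LEMMA 2.** *For any set $F$ of columns, one can compute in time $2^{O(r)}$ an integer matrix $M$, with $d\le 2g/\log g$ rows and entries of $r^{O(1)}$ bits, that has the following property. If $y\in\mathbb Q^F$, $Ay\in A\mathbb Z^F$, and $My\in\mathbb Z^d$, then one can find in polynomial time a vector $\bar y\in\mathbb Z^F$ with*
$$A\bar y=Ay,\qquad \|\bar y-\lfloor y\rfloor\|_\infty\le\rho .$$

*Proof.* Take $G$ and $\phi$ from Lemma 1, and let $\Lambda=\{w\in\mathbb Z^G:Aw=0\}$. Let $A'$ consist of a maximal independent set of rows of $A$ restricted to $G$. The lattice $\Lambda$ has the same determinant as the lattice of integer vectors orthogonal to it, and the rows of $A'$ generate a full-rank sublattice of the latter. The Cauchy–Binet formula and Hadamard's inequality give
$$\det\Lambda\le\sqrt{\det (A'A'^{\mathsf T})}\le 2^{g/2}3^r\le2^g .$$

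By repeated shortest vector computations, find a Korkine–Zolotarev basis $\beta_1,\dots,\beta_h$ of $\Lambda$. Each Gram–Schmidt vector $\beta_i^*$ is then a shortest nonzero vector in the projection of $\Lambda$ orthogonal to $\beta_1,\dots,\beta_{i-1}$. Let $t\ge0$ be maximal such that $\|\beta_i^*\|_2\le g$ for all $i\le t$, and put $d=h-t$.

The integer vectors $\beta_1,\dots,\beta_t$ generate a lattice of determinant at least 1. If $d>0$, the projection of $\Lambda$ orthogonal to them therefore has determinant at most $2^g$, while its shortest vector is longer than $g$. Minkowski's theorem gives $g<\sqrt d\,2^{g/d}\le\sqrt g\,2^{g/d}$, so $d\le2g/\log g$.

Since $\Lambda$ contains all integer points of its span, its basis extends to a basis of $\mathbb Z^G$. Let $My$ list the coordinates $t+1,\dots,h$ of $\phi(y)$ in that basis. Then $M$ is an integer matrix.

Given $y$, find $y^0\in\mathbb Z^F$ with $Ay^0=Ay$. The vector $\phi(y-y^0)$ lies in the span of $\Lambda$, and its coefficients on $\beta_{t+1},\dots,\beta_h$ are integers. Nearest-plane rounding [Bab] along $\beta_t,\dots,\beta_1$ gives $\beta\in\Lambda$ within distance $g\sqrt t/2\le g^2$ of it. Put
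$$\bar y=\lfloor y\rfloor+\phi(y^0-\lfloor y\rfloor)+\beta .$$
This vector is integral, and $A\bar y=Ay^0=Ay$. Finally,
$$\bar y-\lfloor y\rfloor=\phi(y-\lfloor y\rfloor)+\bigl(\beta-\phi(y-y^0)\bigr),$$
whose entries are at most $q+g^2\le\rho$ in absolute value. ∎

The vector $\bar y$ may have negative entries, so we keep a reserve to pay for them. For $u\in\mathbb Z^r$, let $F(u)$ be the set of columns used by at least one solution for $u$. It can be computed by seeking a solution for $u-A_e$ for each column $A_e$. The next lemma shows that only $2^{O(r)}$ reserves and right-hand sides need be tried.

**LEMMA 3.** *Let $x^*$ be a solution for $b$. There are $u,v\in\mathbb Z^r$, with $\|u\|_1\le3g$ and $\|v-b/D\|_1\le12g$, such that:*

1. *there are solutions for $u$ and for $b-Du-Dv$;*
2. *there is a solution $y^*$ for $Dv$, supported on $F(u)$, with $\|y^*-x^*\|_\infty\le\sigma-1$.*

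*Proof.* Let $x^0$ be the restriction of $x^*$ to its entries below $2D$. Among the solutions for $Ax^0$ of least $\ell_1$-norm, let $x'$ be lexicographically first. Its support is dissociated. Otherwise some nonzero $\{0,\pm1\}$-vector $\lambda$ on that support has $A\lambda=0$, and one of $x'\pm\lambda$ would be preferred to $x'$.

Put $\tilde x=x^*-x^0+x'$. This is a solution for $b$ with $\|\tilde x-x^*\|_\infty\le2qD$. Let $S=\{e:\tilde x_e\ge2D\}$, and split $\tilde x=x^{\rm in}+x^{\rm out}$ into its parts on and off $S$. The support of $x^{\rm out}$ lies in that of $x'$, so $\|x^{\rm out}\|_1\le2Dg$.

Apply Lemma 1 to $S$, obtaining $G$ and $\phi$, and put $u=A\mathbf 1_G$. For $e\in S$, the vector $\mathbf 1_G-\phi(\mathbf 1_{\{e\}})+\mathbf 1_{\{e\}}$ is a solution for $u$ that uses $e$. Hence $S\subseteq F(u)$.

Write $\phi(x^{\rm in})=Df+f'$, where $f,f'\in\mathbb Z^G$ and the entries of $f'$ lie in $[0,D)$. Define
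$$y^*=x^{\rm in}-f'-D\mathbf 1_G,\qquad v=Af-u,\qquad z=x^{\rm out}+f' .$$
Then $y^*$ is nonnegative and supported on $S$, and we have $Ay^*=Dv$ and $Az=b-Du-Dv$. Since $\|z\|_1\le3Dg$, it follows that $\|v-b/D\|_1\le3g+9g$. Also $\|y^*-x^*\|_\infty\le2(q+1)D\le\sigma-1$. ∎

The last ingredient is Lenstra's algorithm [L], in a known form that asks questions only at integer points (see, e.g., [Bas]). We recall the argument because this feature matters here. A *probe* takes $\zeta\in\mathbb Z^d$ and either succeeds or returns a rational vector $a$.

**LEMMA 4.** *Suppose that some $\zeta^*\in\mathbb Z^d$, of norm at most a known $V\ge2$, satisfies $a\cdot\zeta^*<a\cdot\zeta$ whenever a probe at $\zeta$ returns $a$. Then a successful probe can be found in $(d+2)^{O(d)}$ times polynomially many steps and probes. The polynomial is in $\log V$ and the length of the answers, and the probed points have $(d+2)^{O(d)}\log V$ bits.*

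*Proof.* If $d=0$, the only possible probe succeeds. Otherwise maintain an ellipsoid $E$ containing $\zeta^*$, starting with the ball of radius $V$. By a shortest vector computation, find a nonzero integer vector $f$ along which $E$ has least width.

If that width exceeds $2d^2$, shrink $E$ about its center by the factor $1/(2d)$. The result contains an integer point, because the covering radius of a lattice times the length of a shortest dual vector is at most $d/2$ [Ban]. Find such a point by a closest vector computation and probe it. If the probe fails, its answer is a shallow cut, and we replace $E$ by an ellipsoid whose volume is smaller by a factor $1-\Omega(d^{-3})$ [GLS, §3.3]. Within $(d+1)^{O(1)}\log V$ cuts the least width is at most $2d^2$, by Minkowski's theorem for the polar ellipsoid.

Once the width is at most $2d^2$, recurse on each of the at most $2d^2+1$ hyperplanes $f\cdot\zeta=\gamma$, $\gamma\in\mathbb Z$, that meet $E$. A branch is abandoned if an answer is constant on it, since it then cannot contain $\zeta^*$. With the usual rounding of ellipsoids, each level of recursion multiplies the encoding lengths by $(d+1)^{O(1)}$. The bounds follow. ∎

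Combining the lemmas gives the search procedure.

**THEOREM 2.** *Suppose that a test is sound for some solution $x^*\in[0,U]^q$ for $b$. Then one can deterministically find an accepted vector $y$ and a solution $x\ge y$ for $b$. The number of steps and tests is $2^{O(r)}$ times a polynomial in the encoding lengths of $b$, $U$, and the answers of the test.*

*Proof.* Try all pairs $(u,v)$ within the norm bounds of Lemma 3. By Lemma 1 there are $2^{O(r)}$ of them. Put $F=F(u)$, and discard the pair unless $Dv\in A\mathbb Z^F$ and part 1 of Lemma 3 holds. Let $z$ be a solution for $b-Du-Dv$. Since $D\ge\rho q$, we can add up $D$ solutions for $u$ to obtain a solution $w\ge\rho\mathbf 1_F$ for $Du$. Compute $M$ from Lemma 2, and let
$$Y=\{y'\in[0,U+\sigma]^F:\ Ay'=Dv\}.$$

It suffices to find a rational $y'\in Y$ such that $My'$ is integral and $y=\lfloor y'\rfloor$ is accepted. Indeed, Lemma 2 then gives an integer vector $\bar y\ge y-\rho\mathbf 1_F$ with $A\bar y=Dv$. So $x=\bar y+w+z$ satisfies $Ax=b$ and $x\ge y\ge0$.

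If the test returns $a$ on input $y$, we record the cut
$$a\cdot y'\le a\cdot y-\|a\|_1-1. \tag{2}$$
Every $y'$ with $\lfloor y'\rfloor=y$ violates this cut. For the pair given by Lemma 3, the vector $y^*$ lies in $Y$, and by (1) and integrality it satisfies every such cut.

To probe $\zeta\in\mathbb Z^d$, run the ellipsoid method on $\{y'\in Y:My'=\zeta\}$. Whenever it proposes a point $y'$ of this set, test $\lfloor y'\rfloor$. The probe succeeds on acceptance, and otherwise continues with the cut (2). All cuts have bounded encoding length. So after polynomially many steps, either the probe succeeds or we hold a list of cuts that no $y'\in Y$ with $My'=\zeta$ satisfies [GLS, §§6.4–6.5].

In the second case, linear programming duality yields $a'$ such that $a'\cdot My'<a'\cdot\zeta$ for every $y'\in Y$ satisfying the listed cuts. The probe returns $a'$. For the correct pair, Lemma 4 now applies with $\zeta^*=My^*$. Since $d\le2g/\log g$, we have $(d+2)^{O(d)}=2^{O(r)}$. For every other pair, the search is stopped at the same time bound. ∎

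## 4. An $(\varepsilon,K)$-relaxed decision procedure for bins of different sizes

We first describe the plan. Theorem 2 will supply a fractional packing of the exact jobs, together with a solution $x$ of an integer program for the rounded jobs. We round the fractional packing, in the manner of [KK], to choose contents for almost all bins. These bins use only operations that $x$ contains. What remains of $x$ is therefore a packing of the remaining large jobs into the few remaining bins. Small jobs displaced by the rounding go into the largest bins, which are set aside for this purpose.

We reject at once if some job exceeds every bin, or if $\sum_jp_j>\sum_ic_i$. Otherwise, sort and scale so that $1=c_1\ge\dots\ge c_m$. Put
$$N=\lceil64/\varepsilon\rceil,\qquad L=\max\{\lceil\log m\rceil,\ N^9,\ L_0\},\qquad k=10NL^2,$$
where $L_0$ is an absolute integer constant chosen below. Add bins of size zero if necessary so that $m\ge k$. We still have $m\le2^L$.

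Bins $1,\dots,k$ are the *front* bins, and the others are the *rear* bins. Let $\bar c$ be the average size of a front bin. Then $1/k\le\bar c\le1$, and no rear bin is larger than $\bar c$. Set $\tau=\bar c/N$. A job is *large* if $p_j>\tau$, *tiny* if $p_j\le2^{-L}\tau$, and *small* otherwise. A *configuration* of bin $i$ is a set $B$ of large and small jobs with $p(B)\le c_i$, measured in exact sizes.

The integer program is that of Jansen [J2], which builds on [BDJR]. The *grid* consists of the numbers $\tau2^\ell(1+a/N)$, with integer *exponent* $\ell\ge0$ and integer *index* $0\le a<N$. For $z\ge\tau$, let $\langle z\rangle$ be the least grid number not below $z$, so that $\langle z\rangle\le(1+1/N)z$. Let $\Gamma$ be the set of grid numbers up to 2. A bin with $c_i>\tau$ has *type*
$$\hat c_i=\langle(1+18/N)c_i\rangle\le(1+20/N)c_i .$$

Each $z\in\Gamma$ has a job row and a bin row, with unit vectors $\mathbf e_z$ and $\mathbf e'_z$. The columns describe operations on bundles of jobs, each bundle being labeled with a grid number that bounds its size:

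- *merge* bundles labeled $z$ and $z'$, where $\langle z+z'\rangle\in\Gamma$, with column $\mathbf e_z+\mathbf e_{z'}-\mathbf e_{\langle z+z'\rangle}$;
- *place* a bundle labeled $z$ in a bin of type $c\ge z$, with column $\mathbf e_z+\mathbf e'_c$;
- *skip* a bin of type $c$, with column $\mathbf e'_c$.

The resulting matrix $A$ has $r=2|\Gamma|$ rows and at most $r^2$ columns, each of $\ell_1$-norm at most 3. Since $|\Gamma|\le N\log(4Nk)\le 3N\log L$ and $N\le L^{1/9}$, we can fix $L_0$ so that
$$r\le6N\log L,\qquad r^2(\sigma+1)\le201r^8\le L. \tag{3}$$

For a set $J'$ of jobs and a set $I'$ of bins, let $b(J',I')$ be the sum of $\mathbf e_{\langle p_j\rangle}$ over the large jobs of $J'$ and of $\mathbf e'_{\hat c_i}$ over the bins of $I'$ with $c_i>\tau$. Let $b$ be this vector for all jobs and all bins.

Each configuration $B$ of bin $i$ has a *signature* $\pi(i,B)\in\mathbb Z^q_{\ge0}$. It is zero if $c_i\le\tau$. Otherwise it counts the operations of the following process. Add the large jobs of $B$ to a pile in their input order, job $j$ with label $\langle p_j\rangle$. Whenever two labels in the pile have the same exponent and indices of the same parity, merge their bundles. When all jobs have been added, merge the members of the pile one at a time, in increasing order, into a single bundle, and place it in bin $i$. If $B$ has no large job, skip the bin.

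The next lemma is essentially from [J2, §3].

**LEMMA 5.** *The process uses only columns of $A$, and $A\pi(i,B)=b(B,\{i\})$. Conversely, from a solution for $b(J',I')$ one can pack the large jobs of $J'$ into the bins $I'$ with loads at most $(1+20/N)c_i$.*

*Proof.* The merges made while jobs are being added involve no rounding, since their sums are grid numbers. They leave at most two labels of each exponent. In the final stage, let $Z_\ell$ be the label reached after all members of exponent below $\ell$ have been merged, or 0 if there are none. Then
$$Z_{\ell+1}\le(1+1/N)^2(Z_\ell+4\tau2^\ell),$$
so $Z_\ell\le8\tau2^\ell$ by induction. Merging in a member $z$ therefore gives a label of at most $16z$, of which at most $16z/N$ comes from this rounding. The last label is at most $(1+16/N)(1+1/N)c_i\le\hat c_i\le2$. All operations thus exist, and their columns sum to $b(B,\{i\})$.

For the converse, carry out the merges of the solution in increasing order of their results, and then the placements. A result exceeds both of its inputs, so all bundles with a given label are made before any is needed. The job rows say that each bundle is used exactly once, and the bin rows provide a separate bin for each placement. ∎

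If a feasible packing exists, delete its tiny jobs and let $x^*$ be the sum of the resulting signatures. This is a solution for $b$ with entries at most $U=n+m$.

A *fractional packing* gives each bin a probability distribution on its configurations. The *coverage* of a job by a set of bins is the expected number of these bins whose configuration contains it. The coverage of a set of jobs is the sum over its members. Our test looks for a fractional packing by Blackwell's averaging argument [Bl].

**LEMMA 6.** *There is a test, running in time $2^{O(r)}|I|^{O(1)}$, that is sound for $x^*$ whenever a feasible packing exists. When it accepts $y$, it produces a fractional packing in which every large or small job has coverage within $1/(nN)$ of 1, and the expected signatures sum to at most $y+(\sigma+1)\mathbf 1$.*

*Proof.* Consider all vectors
$$\Delta=\Bigl(\sum_i\mathbf 1_{B_i}-\mathbf 1,\ \ \sum_i\pi(i,B_i)+h-y\Bigr).$$
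Here the first part is indexed by the large and small jobs, each $B_i$ is any configuration of bin $i$, and $h\in\{-\sigma,\dots,\sigma\}^q$. Their Euclidean norms are at most some integer $W=(nmr)^{O(1)}$.

Start with $\omega=0$. In each step, find a $\Delta$ minimizing $\omega\cdot\Delta$. If the minimum is positive, return $a=-\omega''$, where $\omega''$ is the second part of $\omega$. Evaluating $\omega\cdot\Delta>0$ at the feasible packing, with $h=\sigma\operatorname{sign}(a)$, gives (1).

Otherwise add $\Delta$ to $\omega$. This raises $\|\omega\|_2^2$ by at most $W^2$. After $(nNW)^2$ steps, the average of the chosen vectors has norm at most $1/(nN)$. We then accept, and give each bin the empirical distribution of its chosen configurations.

The minimization separates into a trivial choice of $h$ and one problem for each bin. Solve the latter by dynamic programming over the jobs in input order. A state consists of the current pile and the objective value so far. For each state, store a set of least exact size that attains it, discarding sets larger than $c_i$. The pile is a subset of $\Gamma$, and it determines all later operations once the later jobs are chosen. The objective value is an integer of magnitude $(nmrN)^{O(1)}$. Since $N\le r$, the minimum is found exactly within the stated time. ∎

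Now apply Theorem 2. If it produces nothing within its time bound, no feasible packing exists, and we reject. Otherwise we have a solution $x$ for $b$, and a fractional packing as in Lemma 6 whose expected signatures sum to at most $x+(\sigma+1)\mathbf 1$. The rest of the construction does not assume that a feasible packing exists.

Divide the large jobs into *classes* by their value of $\langle p_j\rangle$, and the small jobs by the interval $(2^{-\ell-1}\tau,2^{-\ell}\tau]$ containing their size. There are at most $|\Gamma|+L\le2L$ classes. Each class $C$ has an upper endpoint $\hat p_C$, and its sizes lie in $(\hat p_C/2,\hat p_C]$. Order each class by nondecreasing size. Let $\nu_j$ be the smaller of 1 and the coverage of job $j$ by the rear bins, and put
$$E_C=43L\,\bar c/\hat p_C .$$

**LEMMA 7.** *One can find a set $R$ containing all but at most $13L$ rear bins, and a configuration $B_i$ for each $i\in R$, such that:*

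1. *$\sum_{i\in R}\pi(i,B_i)\le x$;*
2. *$\sum_{i\in R}|B_i\cap C|\le|C|$ for every class $C$;*
3. *$\bigl|\sum_{i\in R}|B_i\cap H|-\nu(H)\bigr|\le E_C$ for every prefix $H$ of a class $C$.*

*Proof.* Call a rear bin *undecided* if its distribution uses more than one configuration. While the number $f$ of undecided bins exceeds $12L$, perform the following round.

Give each job a weight equal to its size times its coverage by the undecided bins. The total weight is at most $f\bar c$. Scan each class in order, accumulating weight. When the sum reaches $8\bar c$, make the current job a group by itself, make the jobs accumulated before it another group, and start afresh. The jobs left at the end of the class form one more group. There are at most $f/4+2L$ groups. A group with more than one job has weight below $8\bar c$, so its coverage by the undecided bins is below $16\bar c/\hat p_C$.

Consider all distributions for the undecided bins, on their present supports, that preserve the coverage of each group and the sum of the expected signatures. Move to a vertex of this polytope. Apart from the $f$ normalizations, it has at most $f/4+2L+q\le f/2$ equations. The vertex thus has at most $3f/2$ positive entries, and at most $f/2$ bins remain undecided.

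There are at most $L$ rounds. Each multiplies the common denominator of the probabilities by one subdeterminant, so encoding lengths stay polynomial. A prefix splits at most one group, and that group has more than one job. Its coverage therefore changes by at most $16\bar c/\hat p_C$ per round.

After the last round, drop the undecided bins. The signatures of the other rear bins sum to at most $x+(\sigma+1)\mathbf 1$. While some coordinate of the sum exceeds that of $x$, drop a bin whose signature is positive there. By (3), this drops at most $q(\sigma+1)\le L$ more bins. The remaining rear bins form $R$, and part 1 holds.

The coverage of a whole class starts below $|C|+1$, never increases, and ends as an integer. This proves part 2.

Dropping a bin changes the coverage of a prefix by at most $2\bar c/\hat p_C$. The rounds and the drops together thus change it by at most $42L\bar c/\hat p_C$. The truncation in the definition of $\nu$ accounts for at most $1/N$ more. It has an effect only if a job of $C$ fits in a rear bin, and then $\bar c/\hat p_C>1/2$. This proves part 3. ∎

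The chosen configurations may overlap, so we use them only as templates. Each pair $(i,j)$ with $i\in R$ and $j\in B_i$ is a *slot* in bin $i$, having the size and class of $j$. A job *suits* a slot if it belongs to the same class and is no larger.

**LEMMA 8.** *For each class $C$, one can match jobs to slots that they suit so that at most $E_C$ slots stay empty and the matched jobs have total size at least $\sum_{j\in C}\nu_jp_j-2E_C\hat p_C$.*

*Proof.* Lay out the jobs of $C$ in order as consecutive intervals of lengths $\nu_j$, starting at 0. Number the slots $1,\dots,t$ in the order of the jobs defining them, and give slot $a$ the interval $(a-1-E_C,\ a-E_C]$.

If slot $a$ is defined by the last job of the prefix $H$, then $a-E_C\le\nu(H)$ by Lemma 7. Its interval therefore meets only intervals of jobs that suit it. Since $\nu_j\le1$, the lengths of the overlaps form a fractional matching. Its value is at least $t-E_C\ge\nu(C)-2E_C$, so it meets both bounds of the lemma.

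Take an integral matching that maximizes the total size of the matched jobs. It also has maximum cardinality, because augmentation keeps matched jobs matched. By integrality of the bipartite matching polytope, it meets both bounds as well. ∎

**LEMMA 9.** *From these data one can construct an $(\varepsilon,54NL^2)$-relaxed packing.*

*Proof.* We pack the jobs in five steps.

*Step 1.* Put the matched jobs in their slots. No bin is overfull.

*Step 2.* Fill every empty slot of a large class with an unpacked job of that class. There are enough such jobs by part 2 of Lemma 7. Each exceeds its slot by a factor of at most $1+1/N$, so loads are at most $(1+1/N)c_i$. For a large class, $\hat p_C>\tau$ and hence $E_C\le43NL$. At most $43NL|\Gamma|\le43NL^2$ bins are affected.

*Step 3.* The bins of $R$ now hold exactly as many jobs of each large class as their configurations do. Hence $x-\sum_{i\in R}\pi(i,B_i)$ is a solution for $b(J',I')$, where $J'$ is the set of unpacked jobs and $I'$ is the set of bins outside $R$. By Lemma 5, pack the remaining large jobs in these bins with loads at most $(1+20/N)c_i$.

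*Step 4.* Put each remaining small job in any front bin whose load then stays at most $(1+20/N)c_i$. To see that this succeeds, note that $1-\nu_j$ is at most the coverage of $j$ by the front bins plus $1/(nN)$. By Lemma 8, the large and small jobs not packed in Step 1 have total size at most
$$\sum_j(1-\nu_j)p_j+2L\cdot86L\bar c\ \le\ k\bar c+\frac1N+172L^2\bar c\ \le\ \Bigl(1+\frac{19}N\Bigr)k\bar c .$$
Here we used $k\bar c\ge1$ and $k=10NL^2$. If a small job fit nowhere, the front bins would already hold more than $(1+20/N)k\bar c-k\tau=(1+19/N)k\bar c$, a contradiction.

*Step 5.* Put each tiny job in any bin where it fits within the true size $c_i$. If some are left over, every bin has load above $c_i-2^{-L}\tau$. Since $\sum_jp_j\le\sum_ic_i$, the jobs left over have total size at most $m2^{-L}\tau\le1/N$. Put them in bin 1.

Every load is now at most $(1+21/N)c_i\le(1+\varepsilon)c_i$. In particular, the added bins of size zero are empty. An overfull bin is a front bin, a rear bin outside $R$, or a bin affected by Step 2. There are at most $10NL^2+13L+43NL^2\le54NL^2$ of these. ∎

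The whole procedure takes time $2^{O(r)}|I|^{O(1)}$. From here on, $m$ is again the original number of bins. If $L=\lceil\log m\rceil$, then $r\le L$ by (3), so $2^{O(r)}=m^{O(1)}$. Otherwise $r=O(N\log N)$. The inequality $XY\le X^2+Y^2$ turns the resulting product into a sum, and we have proved the following.

**THEOREM 3.** *For $0<\varepsilon\le1/2$, there is a deterministic $(\varepsilon,K)$-relaxed decision procedure with $K=O(\varepsilon^{-1}\log^2m+\varepsilon^{-19})$ and running time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$.*

Together with Theorem 1, this gives the main result.

**THEOREM 4.** *There is a deterministic algorithm that, given an instance $I$ of $Q\|C_{\max}$ and $0<\varepsilon\le1/2$, runs in time*
$$2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$$
*and returns a schedule in which every machine finishes by $(1+\varepsilon)\mathrm{OPT}$, and all but $O(\varepsilon^{-1}\log^2m+\varepsilon^{-19})$ machines finish by $\mathrm{OPT}$. All implied constants are absolute.*

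For example, taking $\varepsilon$ of order $\log\log|I|/\log|I|$ gives a polynomial-time algorithm whose relative error tends to zero and which has only $(\log|I|)^{O(1)}$ late machines.

## 5. The case $\varepsilon=\frac12$ on identical machines

This special case indicates how far the number of late machines might be reduced.

**LEMMA 10.** *Suppose that a polynomial-time algorithm for identical machines achieves makespan at most $\frac32\mathrm{OPT}$ with at most $K(m)$ late machines. Then items that fit in $m$ unit bins can be packed in $m+K(m)$ unit bins in polynomial time.*

*Proof.* Schedule the items on $m$ machines. Since $\mathrm{OPT}\le1$, at most $K(m)$ loads exceed 1, and none exceeds $3/2$. From each such machine, remove items in nonincreasing order of size until at least $1/2$ has been removed. The removed items and the remaining items each fit in one bin. ∎

Theorem 4 therefore implies the additive $O(\log^2m)$ bound of [KK], and a better dependence on $m$ would improve on that bound. For bin packing, Hoberg and Rothvoss [HR] reached $O(\log m)$ using discrepancy theory.

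A recent preprint [O] states that, for every fixed integer $c\ge0$, it is NP-hard to distinguish instances that fit in $m$ bins from instances that need more than $m+c$. Granting that result, which we use nowhere else, Lemma 10 shows that the number of late machines in Theorem 4 cannot be bounded by a function of $\varepsilon$ alone unless $\mathrm P=\mathrm{NP}$.

## 6. Conclusions

A dual approximation algorithm is allowed to violate every capacity slightly. For uniform machines, we have shown that it need violate only a number of them that is polynomial in $1/\varepsilon$ and $\log m$, with no loss in the order of the best known exponent. The rounded instance controls the size of the violations, and the exact linear program controls their number. Theorem 2, which reconciles the two, does not refer to scheduling and may be useful for other packing problems.

We leave open whether $\log^2m$ can be replaced by $\log m$, and whether the number of late machines can be made nearly linear in $1/\varepsilon$ for all $m$.
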